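# Learning-Augmented Online Portfolio Selection with Probabilistic Forecasts: Optimal Consistency under Wealth Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose wealth must stay above the geometric mean of $m$ assets on every return sequence. Zhang, Zhao and Zomaya showed that, given exact predictions, one greedy policy dominates all others with this guarantee. We determine what replaces their theorem when returns remain uncertain given the forecast. Trading is frictionless and long-only, and a forecast is a finitely supported distribution of the next return vector. Consistency is the worst-case expected ratio of a rival's wealth to ours when the forecasts are the true conditional laws. The rival obeys the same floor but knows the law of the entire future.

For the geometric-mean floor and every horizon $n\ge\ln^2m$, the optimal ratio is $\ln m+O(\ln\ln m)$ and the optimal expected log-regret is $\ln\ln m-1+o(1)$ as $m\to\infty$. One rule attains both, and it reduces to the greedy policy on exact predictions. For general floors that depend on the return history and leave a fraction $\varepsilon$ of the initial capital free, the optimal ratio in the worst case over floors and numbers of assets is exactly $1+(n-1)(1-\varepsilon^{1/(n-1)})$ for $n\ge2$. Our policies keep the floor under arbitrary forecasts. Their regret is then at most the logarithm of their ratio plus the cumulative Kullback–Leibler error of the forecasts.

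## 1 Introduction

In online portfolio selection (OPS), an investor divides wealth among $m$ assets in each of $n$ periods, before that period's returns are known. In the learning-augmented version, the investor also receives forecasts and must keep wealth above a floor however wrong they are. Zhang, Zhao and Zomaya [1] take the floor to be the geometric mean (GM),

$$G_i:=\prod_{k=1}^i g(\mathbf x(k)),\qquad g(\mathbf x):=\prod_{j=1}^m x_j^{1/m}.\tag{1}$$

They prove that in frictionless markets a greedy policy, $\mathrm{MOP}_{\rm GM}$, is *maximal-optimal*. Given exact predictions of the next return, it ends with at least as much wealth as every GM-robust policy, on every sequence.

Return forecasts are far from exact, and even an ideal forecaster can report only a conditional distribution. Without a floor this causes no difficulty. Kelly's rule uses only the law of the next return and is log-optimal among all strategies. With a floor, the corresponding question is:

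*How close can a policy with uncertain one-step forecasts come to the best policy that keeps the same floor?*

The difficulty is that the surplus above the floor is both wealth and permission to take risk. With exact predictions, one action maximizes both. Under uncertainty, a lost bet also forfeits later opportunities. Whether the bet is worthwhile then depends on a future that the forecast does not describe.

**Related work.** The closest work is [1], which builds on the ranking-based policy of [2]. We use its description of the GM-robust portfolios and the function that appears in its consistency bound. For imperfect predictions, [1] gives a one-step loss bound and a factorization of the total loss, but no optimality result. A recent scheme in [3] combines a pathwise loss budget with regret against switching sequences of three candidate portfolios. Distributional predictions have been studied for other online and search problems [4; 5].

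Log-optimal investment goes back to Kelly [6]. The expected-ratio criterion appears in Bell and Cover [7] and Algoet and Cover [8]. Myopic optimality survives convex constraints on portfolio proportions that do not depend on wealth [9]. Kardaras, Obłój and Platen [10] show that it fails under drawdown constraints, where the optimum depends on the horizon.

Investing the surplus above a replicable floor is classical portfolio insurance [11], and optimal insured strategies are known in specified complete markets [12]. With spare initial capital $\varepsilon>0$, one can hedge the floor and invest $\varepsilon$ separately. This preserves long-run growth [13] and gives ratio $1/\varepsilon$ in our sense. It gives no bound for GM, where $\varepsilon=0$. Risking only accumulated gains is also the principle of safe opponent exploitation [14].

**Contribution.** We work in frictionless long-only markets with finitely many scenarios. We assume no independence or stationarity, and no bound on returns.

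For every feasible floor that depends on the return history, Kelly's rule applied to the surplus has ratio at most $\min\{n,\,1+\ln(1/\varepsilon)\}$. We find its exact worst-case ratio over floors and numbers of assets, and show that no policy does better in that worst case (Theorem 3.2). Even with no spare capital, one-step forecasts therefore achieve the best constrained expected log-growth up to $(\ln n)/n$ per period.

For the GM floor, we remove the dependence on the horizon. One convex optimization per period gives ratio at most $\ln m+2\ln\ln m+O(1)$ and regret at most $\ln\ln m-1+o(1)$ (Theorem 4.2). For $n\ge\ln^2m$, lower bounds match the leading term of the ratio and the additive constant of the regret (Theorem 4.3). In contrast, Kelly's rule inside the safety layer of [1] has ratio at least $m/8$ for $m\ge5$ and $n\ge3$ (Proposition 5.1).

## 2 Preliminary

**Portfolio basics.** Period $i$ has a return vector $\mathbf x(i)\in\mathbb R^m_{>0}$, and $\mathbf x^i$ denotes the first $i$ of them. Before period $i$ the investor receives a *forecast* $Q_i$, a finitely supported probability distribution on $\mathbb R^m_{>0}$. The point predictions of [1] are the point masses.

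A policy maps $(\mathbf x^{i-1},Q_1,\dots,Q_i)$ to a portfolio $\mathbf b(i)$ in the simplex $\Delta^{m-1}$. Its *position* is $\mathbf v(i)=S_{i-1}\mathbf b(i)$, and its wealth is $S_i=\mathbf v(i)\cdot\mathbf x(i)$, with $S_0=1$.

**Definition 2.1** (Robustness). A *floor* is a sequence of functions $F_i(\mathbf x^i)\ge0$ for $0\le i\le n$, known to the investor. A policy is *$F$-robust* if $S_i\ge F_i(\mathbf x^i)$ for all $i$, all returns and all forecasts.

The usual superhedging recursion gives the *reserve* $H_i$ needed to keep the floor. Set $H_n=F_n$ and

$$\begin{aligned}\mathcal V_i&:=\{\mathbf v\in\mathbb R^m_{\ge0}:\ \mathbf v\cdot\mathbf x\ge H_i(\mathbf x^{i-1},\mathbf x)\ \text{ for all }\mathbf x\in\mathbb R^m_{>0}\},\\ H_{i-1}&:=\max\Big\{F_{i-1},\ \inf_{\mathbf v\in\mathcal V_i}\mathbf 1\cdot\mathbf v\Big\}.\end{aligned}\tag{2}$$

Write $\mathcal V_i(s)=\{\mathbf v\in\mathcal V_i:\mathbf 1\cdot\mathbf v=s\}$. The *slack* of the floor is $\varepsilon:=1-H_0$, and the floor is *feasible* if $\varepsilon\ge0$.

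**Lemma 2.2** (A.1). *A robust policy exists if and only if the floor is feasible. In that case, a policy is robust if and only if it always chooses $\mathbf v(i)\in\mathcal V_i$. For $s\ge H_{i-1}$, the set $\mathcal V_i(s)$ is nonempty, compact and convex.*

For the GM floor, AM–GM gives $\inf_{\mathbf x}\mathbf v\cdot\mathbf x/g(\mathbf x)=m\,g(\mathbf v)$. Hence $H_i=G_i$ and $\varepsilon=0$. The admissible portfolios are those of [1, Lemma 3.3]:

$$\mathcal B(\sigma_i)=\Big\{\mathbf b\in\Delta^{m-1}:\prod_jb_j\ge(\sigma_i/m)^m\Big\},\qquad\sigma_i=G_{i-1}/S_{i-1}.$$

**Definition 2.3** (Markets and rivals). A *market* is a finite probability space with a filtration $(\mathcal F_i)_{i=0}^n$ and $\mathcal F_i$-measurable returns $\mathbf x(i)$. The filtration may contain side information. Let $P_i$ be the law of $\mathbf x(i)$ given $\mathcal F_{i-1}$. Forecasts are *correct* if $Q_i=P_i$ for all $i$.

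A *strategy* is a sequence of $\mathcal F_{i-1}$-measurable portfolios, started with wealth 1. A *rival* is a strategy whose positions lie in $\mathcal V_i$.

A rival may be designed for the particular market. Like the policy, it must stay protected against all returns, including those of probability zero.

**Definition 2.4** (Consistency). The *ratio* and *regret* of a robust policy $A$ are

$$\rho(A):=\sup\ \mathbb E\,\frac{S_n^B}{S_n^A},\qquad \mathrm{Reg}(A):=\sup\ \mathbb E\ln\frac{S_n^B}{S_n^A}.$$

Both suprema run over all markets and all rivals $B$, with $A$ receiving correct forecasts.

**Why this ratio?** On deterministic markets, ratio 1 is the maximal optimality of [1]. Without a floor, ratio 1 is attained by Kelly's rule, which maximizes $\mathbb E_{P_i}\ln(\mathbf b\cdot\mathbf x)$. We denote its wealth by $K_i$. Jensen's inequality gives $\mathrm{Reg}(A)\le\ln\rho(A)$.

The ratio also controls whole trajectories. Replacing all returns after a stopping time by $\mathbf 1$ produces another market. Markov's inequality therefore gives $\Pr(\exists i:S_i^B\ge tS_i^A)\le\rho(A)/t$.

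## 3 Optimal tradeoff for arbitrary floors

Put $D_i=H_i$ for $i<n$ and $D_n=0$, and call $C_i=S_i-D_i$ the *surplus*. The surplus Kelly portfolio (SKP) maximizes the expected logarithm of the next surplus.

> **Algorithm 1** (SKP). For $i=1,\dots,n$:
> 1. Receive $Q_i$.
> 2. Discard the scenarios in which every $\mathbf v\in\mathcal V_i(S_{i-1})$ leaves zero surplus.
> 3. Choose $\mathbf v\in\mathcal V_i(S_{i-1})$ to maximize $\sum_{\mathbf x}Q_i(\mathbf x)\ln\big(\mathbf v\cdot\mathbf x-D_i(\mathbf x^{i-1},\mathbf x)\big)$, summing over the remaining scenarios.
> 4. Observe $\mathbf x(i)$ and set $S_i=\mathbf v\cdot\mathbf x(i)$.

Nothing is discarded when $C_{i-1}>0$.

The classical proof of Kelly's optimality needs the policy and its rival to share a feasible set. Here their sets differ as soon as their wealths differ. To compare them, define the set of next surpluses available from a current surplus $c\ge0$:

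$$\mathcal R_i(c):=\{\mathbf x\mapsto\mathbf v\cdot\mathbf x-D_i(\mathbf x^{i-1},\mathbf x):\ \mathbf v\in\mathcal V_i(H_{i-1}+c)\}.$$

**Lemma 3.1** (A.2). *Fix a history, a finitely supported law of $\mathbf x$, and any $D_i$ with $0\le D_i\le H_i$. Let $c>0$, and let $h(\mathbf x)>0$ satisfy $\mathbb E[f/h]\le1$ for all $f\in\mathcal R_i(c)$. For any portfolio $\mathbf b$, put $q=\mathbb E[c\,\mathbf b\cdot\mathbf x/h]$. Then $0<q\le1$, and for all $z\ge0$ and $f\in\mathcal R_i(zc)$,*

$$\mathbb E[f/h]\le z+(1-z)_+(1-q).\tag{3}$$

A rival that is ahead cannot increase its expected lead. A rival that is behind can catch up, but only to the extent that our surplus outgrows Kelly wealth. The surplus starts at $\varepsilon$ and never exceeds our total wealth, so its expected excess log-growth is at most $\ln(1/\varepsilon)$ in total. The next theorem shows that this argument is tight.

**Theorem 3.2** (A.4, A.6). *Let $n\ge2$ and $\varepsilon\in[0,1]$, and define*

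$$\rho_n(\varepsilon):=1+(n-1)\big(1-\varepsilon^{1/(n-1)}\big)\ \le\ \min\{n,\ 1+\ln(1/\varepsilon)\}.$$

1. ***Robustness and consistency.*** *For every $m$ and every floor $F$ with slack $\varepsilon$, SKP is $F$-robust and $\rho(\mathrm{SKP})\le\rho_n(\varepsilon)$.*

2. ***Optimality.*** *With the supremum over all $m$ and all floors of slack $\varepsilon$,*
$$\sup_{m,F}\ \inf_{A\ F\text{-robust}}\rho(A)=\rho_n(\varepsilon).$$

3. ***Regret.*** *Let $R_n(\varepsilon)$ be the same minimax value with $\mathrm{Reg}$ in place of $\rho$. For $\varepsilon<1$,*
$$\ln\big(n(1-\varepsilon^{1/(n-1)})\big)-1\le R_n(\varepsilon)\le\ln\rho_n(\varepsilon).$$
*As $\varepsilon\downarrow0$, we have $\sup_nR_n(\varepsilon)=\ln\ln(1/\varepsilon)-1+o(1)$. SKP attains both upper bounds.*

For example, take any benchmark whose initial reserve is 1. Guaranteeing a fraction $r<1$ of it is compatible with ratio $1+\ln\frac1{1-r}$, whereas splitting the capital guarantees $\frac1{1-r}$.

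A bound on the ratio also controls the effect of incorrect forecasts.

**Proposition 3.3** (Smoothness, A.7). *Let $A$ be robust and receive arbitrary $\mathcal F_{i-1}$-measurable forecasts $Q_i$. In every market and for every rival $B$,*

$$\mathbb E\ln\frac{S_n^B}{S_n^A}\le\ln\rho(A)+\sum_{i=1}^n\mathbb E\,D_{\rm KL}(P_i\|Q_i).$$

In particular, if one of $k$ forecasters is correct, their uniform-prior Bayesian mixture gives regret at most $\ln\rho(A)+\ln k$.

The proof of Lemma 3.1 uses little about portfolios. It also applies to other problems with a residual budget, a direction suggested in [1].

**Corollary 3.4** (A.7). *Consider repeated decisions in a compact convex subset of a Euclidean space. Rewards $r(a,x)\in[0,1]$ are continuous and concave in the action $a$. Fix a baseline action $a_0$ and $C_0>0$. Require that the budget $C_i=C_0+\sum_{k\le i}(r(a_k,x_k)-r(a_0,x_k))$ stay nonnegative for all outcomes. With correct forecasts, maximizing the expected value of $\ln C_i$ over admissible actions gives $\mathbb E[C_n^B/C_n]\le1+\ln(1+n/C_0)$ for every rival that meets the same requirement.*

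## 4 Portfolio with the geometric-mean floor

The GM floor has no slack, so Theorem 3.2 gives only ratio $n$. We show that its curvature can substitute for slack of nearly $1/m$. Define

$$L(a):=\frac{a+(m-1)a^{-1/(m-1)}}{m},\qquad a\ge1.$$

This is an increasing bijection of $[1,\infty)$. In this notation, the consistency bound of [1, Theorem 3.4] reads $S_n/G_n\ge L(S_n^{\rm OPT}/G_n)$.

For $\theta>1$, define the *lift*

$$\varphi(w):=L\big(\theta L^{-1}(w)\big),\qquad w\ge1.$$

We regard $G_i\varphi(S_i/G_i)$ as a virtual wealth. It starts at $L(\theta)>1$, so it has slack. The next lemma shows that every admissible move of the virtual account can be matched by an admissible move of the real one.

Write $\langle\mathbf p\rangle=\frac1m\sum_jp_j$, and let $\mathbf p\mathbf x$ denote the coordinatewise product. A normalized position $\mathbf p=m\mathbf v/G_{i-1}$ is admissible exactly when $\prod_jp_j\ge1$.

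**Lemma 4.1** (A.8). *The function $\varphi$ is continuous, strictly increasing and concave, and $\varphi(w)\le\theta w$. Let $w\ge1$, and let $\mathbf p\in\mathbb R^m_{>0}$ satisfy $\prod_jp_j\ge1$ and $\langle\mathbf p\rangle=\varphi(w)$. Then there is $\mathbf p'\in\mathbb R^m_{>0}$ with $\prod_jp'_j\ge1$ and $\langle\mathbf p'\rangle=w$ such that*

$$\varphi\left(\frac{\langle\mathbf p'\mathbf x\rangle}{g(\mathbf x)}\right)\ge\frac{\langle\mathbf p\mathbf x\rangle}{g(\mathbf x)}\qquad\text{for all }\mathbf x\in\mathbb R^m_{>0}.$$

The lifted Kelly portfolio maximizes the expected logarithm of the virtual surplus.

> **Algorithm 2** ($\mathrm{LKP}_{\rm GM}$). Set $\theta=e^{1/\ln m}$. For $i=1,2,\dots$:
> 1. Compute $\sigma_i=G_{i-1}/S_{i-1}$ and receive $Q_i$.
> 2. Choose $\displaystyle\mathbf b(i)\in\arg\max_{\mathbf b\in\mathcal B(\sigma_i)}\ \mathbb E_{Q_i}\ln\Big[\varphi\Big(\frac{\mathbf b\cdot\mathbf x}{\sigma_i\,g(\mathbf x)}\Big)-1\Big]$.
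> 3. Observe $\mathbf x(i)$ and update $S_i$ and $G_i$.

Step 2 maximizes a continuous concave function over a compact convex set. The policy needs only $\sigma_i$ from the past and does not use the horizon.

**Theorem 4.2** (A.9). *Let $m\ge2$, $n\ge1$ and $\gamma_m:=\ln(2\theta m\ln^2m)$. Asymptotic statements are for $m\to\infty$, uniformly in $n$.*

1. ***Robustness.*** *$\mathrm{LKP}_{\rm GM}$ satisfies $S_i\ge G_i$ for all returns and all forecasts.*

2. ***Consistency.***
$$\rho(\mathrm{LKP}_{\rm GM})\le\theta\gamma_m=\ln m+2\ln\ln m+O(1),$$
$$\mathrm{Reg}(\mathrm{LKP}_{\rm GM})\le\ln\ln m-1+O\Big(\frac{\ln\ln m}{\ln m}\Big).$$

3. ***Exact predictions.*** *If $Q_i$ is a point mass at $\mathbf y(i)$, the policy maximizes $\mathbf b\cdot\mathbf y(i)$ over $\mathcal B(\sigma_i)$, as $\mathrm{MOP}_{\rm GM}$ does.*

4. ***Unconstrained comparison.*** *With correct forecasts, $\mathbb E\ln(K_n/S_n)\le\gamma_m$ in every market.*

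Under uncertainty, maximal optimality fails even without transaction costs, and it fails by essentially the amounts in Theorem 4.2.

**Theorem 4.3** (Impossibility result, A.10). *For all sufficiently large $m$ and all $n\ge\ln^2m$, every GM-robust policy $A$ satisfies*

$$\rho(A)\ge\ln m-6\ln\ln m-O(1),\qquad\mathrm{Reg}(A)\ge\ln\ln m-1-O\Big(\frac{\ln\ln m}{\ln m}\Big).$$

*The implied constants are absolute.*

The hard market is a sequence of fair races between assets. Each race lowers the floor and releases some capital, so the expected surplus passes through about $\ln m$ scales. One outcome of each race leads to a large sure gain in the following period. The rival knows which outcome this is and stakes its surplus on it. The one-step forecasts are correct but do not reveal it.

The proof averages over a fixed distribution of markets, so it also covers randomized policies that are robust for every random seed. It also covers forecasts of the joint law of the next $d$ returns when $n\ge(d+1)\ln^2m$. For that case, insert $d$ periods with return $\mathbf 1$ after each race.

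## 5 Comparison with existing rules

There are two direct ways to adapt the methods of [1] to probabilistic forecasts. One feeds the forecast mean to $\mathrm{MOP}_{\rm GM}$. The other uses the safety layer with Kelly's objective, maximizing $\mathbb E_{Q_i}\ln(\mathbf b\cdot\mathbf x)$ over $\mathcal B(\sigma_i)$. We call the second rule *certified Kelly*.

**Proposition 5.1** (A.11).

1. *For $m=2$, $\mathrm{MOP}_{\rm GM}$ fed with forecast means has regret at least $n\ln\cosh\frac12-\frac12\sqrt n$, already in an i.i.d. market.*
2. *For $n\ge3$ and $m\ge5$, certified Kelly has ratio at least $m/8$. As $m\to\infty$, its regret is at least $\ln m-\ln\ln m-O(1)$.*

Certified Kelly fails because a bet that is small relative to wealth can still consume the whole surplus. For $m=500$ its ratio is at least $62.5$, while that of $\mathrm{LKP}_{\rm GM}$ is below $13$ at every horizon.

## 6 Conclusion

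With exact one-step predictions, knowledge of the later future has no value to a GM-robust investor in a frictionless market. With correct probabilistic forecasts, its worst-case value over long horizons is a factor $(1+o(1))\ln m$ in expected wealth ratio. For general floors, the worst-case factor is exactly $\rho_n(\varepsilon)$.

Our results do not cover transaction costs or floors that depend on the investor's own wealth. The GM bounds are sharp only as $m\to\infty$, and the exact ratio for fixed $m$ remains open. For general floors, SKP needs the reserve (2), which may be hard to compute.

## A Technical Appendix

We repeatedly use the classical first-order condition [7; 8]. If $h>0$ and $f\ge0$ are random variables on a finite space, differentiation at $t=0$ gives

$$\mathbb E\ln((1-t)h+tf)\le\mathbb E\ln h\ \text{ for all }t\in(0,1)\quad\Longrightarrow\quad\mathbb E[f/h]\le1.\tag{4}$$

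Applying (4) to Kelly's rule in each period gives $\mathbb E[S_n/K_n]\le1$ for every strategy.

### A.1 Proof of Lemma 2.2

The set $\mathcal V_i$ is closed, convex and stable under adding nonnegative vectors. Hence the infimum in (2) is attained when it is finite, and the claim about $\mathcal V_i(s)$ follows.

A robust policy has $S_n\ge H_n$ on all inputs. Suppose it has $S_i\ge H_i$ on all inputs. Since $\mathbf v(i)$ does not depend on $\mathbf x(i)$, we get $\mathbf v(i)\in\mathcal V_i$. Together with $S_{i-1}\ge F_{i-1}$, this gives $S_{i-1}\ge H_{i-1}$. Backward induction proves necessity, including $H_0\le1$.

Conversely, suppose $H_0\le1$. Choosing $\mathbf v(i)\in\mathcal V_i$ gives $S_i\ge H_i\ge F_i$, and then $\mathcal V_{i+1}(S_i)$ is nonempty. ∎

### A.2 Proof of Lemma 3.1

All functions in the sets $\mathcal R_i(\cdot)$ are nonnegative. Pick $f_0\in\mathcal R_i(0)$. Then $f_0+c\,\mathbf b\cdot\mathbf x\in\mathcal R_i(c)$, so $0<q\le1$.

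Let $f\in\mathcal R_i(zc)$. If $z\ge1$, convexity of $\mathcal V_i$ gives $f/z+(1-1/z)f_0\in\mathcal R_i(c)$. Hence $\mathbb E[f/h]\le z$.

If $z<1$, then $f+(1-z)c\,\mathbf b\cdot\mathbf x\in\mathcal R_i(c)$. Hence $\mathbb E[f/h]\le1-(1-z)q=z+(1-z)(1-q)$. ∎

### A.3 From one period to the whole horizon

For $\gamma\ge0$, define

$$\Lambda(\gamma):=\ln\big(\gamma+1+2\ln(\gamma+1)\big)-1+\frac2{\gamma+1}.$$

As $\gamma\to\infty$, we have $\Lambda(\gamma)=\ln\gamma-1+O((\ln\gamma)/\gamma)$.

**Lemma A.3.** *Fix a floor with slack $\varepsilon\ge0$, a market and a rival $B$. Let $D_i=H_i$ for $i<n$, and let $D_n$ be either $0$ or $H_n$. Let $(C_i)$ be a positive adapted process with constant $C_0\ge\varepsilon$ such that, at every history,*

$$\mathbb E[f(\mathbf x(i))/C_i\mid\mathcal F_{i-1}]\le1\qquad\text{for all }f\in\mathcal R_i(C_{i-1}).\tag{5}$$

*Suppose $W:=D_n+C_n\le\theta S_n$, where $\theta$ is a constant and $S_n$ is the wealth of some strategy. Let $\gamma\ge\ln(\theta/C_0)$. Then:*

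- *(a) $\mathbb E[S_n^B/W]\le\varepsilon/C_0+\gamma$.*
- *(b) If $C_0=\varepsilon$, $D_n=0$ and $n\ge2$, then $\mathbb E[S_n^B/W]\le1+(n-1)(1-e^{-\gamma/(n-1)})$.*
- *(c) $\mathbb E\ln(S_n^B/W)\le\Lambda(\gamma)$.*
- *(d) $\mathbb E[K_n/S_n]\le e^\gamma$.*

*Proof.* For $i\le n$, put

$$Z_i=\frac{S_i^B-D_i}{C_i},\qquad q_i=\mathbb E\left[\frac{K_i/K_{i-1}}{C_i/C_{i-1}}\ \middle|\ \mathcal F_{i-1}\right].$$

Add one formal period with $\mathcal F_{n+1}=\mathcal F_n$, $q_{n+1}=C_n/W$ and $Z_{n+1}=S_n^B/W$. Then $Z_{n+1}=1-(1-Z_n)q_{n+1}$. This identity and Lemma 3.1 show that, for $1\le i\le n+1$, the variable $q_i\in(0,1]$ is $\mathcal F_{i-1}$-measurable and

$$\mathbb E[Z_i\mid\mathcal F_{i-1}]\le Z_{i-1}+(1-Z_{i-1})_+(1-q_i).\tag{6}$$

Let $I_i=\sum_{k\le i}\ln(1/q_k)$ and $I=I_{n+1}\ge0$. By the definition of $q_i$, the process $e^{I_i}K_i/C_i$ for $i\le n$ is a martingale. Its last value is $e^IK_n/W$, so

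$$\mathbb E[e^IK_n/W]=1/C_0.$$

This gives (d), because $I\ge0$ and $W\le\theta S_n$. Also $\mathbb E[W/K_n]\le\theta$. The Cauchy–Schwarz and Jensen inequalities now give

$$\mathbb E\,e^{I/2}\le\sqrt{\theta/C_0}\le e^{\gamma/2},\qquad 0\le\mathbb E\,I\le\gamma.\tag{7}$$

For (a), sum (6) and use $Z_0=\varepsilon/C_0$ and $1-q\le\ln(1/q)$.

For (b), we have $Z_0=1$ and $q_{n+1}=1$. Only the terms $i=2,\dots,n$ of (6) contribute. Since $s\mapsto1-e^{-s}$ is concave and increasing,

$$\sum_{i=2}^n\mathbb E(1-q_i)\le(n-1)\big(1-e^{-\mathbb EI/(n-1)}\big).$$

Now apply (7).

For (c), define a potential on $z\ge0$, $y\in\mathbb R$ by

$$U(z,y)=\begin{cases}\min_{t\ge y}\{\ln t+z/t-1\},&y\ge1,\\ U(z,1)+y-1,&y<1.\end{cases}$$

It is continuous, nondecreasing in both variables and concave in $z$. It also satisfies $U(z,y)\ge\ln z-(1-y)_+$. We claim that for $q\in(0,1]$,

$$U\big(z+(1-z)_+(1-q),\ y-\ln(1/q)\big)\le U(z,y).\tag{8}$$

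For $z\ge1$, this is monotonicity in $y$. For $z<1$, the potential equals $\ln y+z/y-1$ when $y\ge1$ and $z+y-2$ when $y\le1$. Let $z_s=1-(1-z)e^{-s}\in[0,1)$ and $y_s=y-s$. Then

$$\frac d{ds}U(z_s,y_s)=\begin{cases}\dfrac{z_s}{y_s}\Big(\dfrac1{y_s}-1\Big),&y_s>1,\\ -z_s,&y_s<1.\end{cases}$$

Both expressions are nonpositive. Integrating up to $s=\ln(1/q)$ proves (8).

By (6), (8) and conditional Jensen, $U(Z_i,y_0-I_i)$ is a supermartingale for every constant $y_0$. Since $Z_0\le1$, for $y_0\ge1$ we obtain

$$\mathbb E\ln Z_{n+1}\le\ln y_0-1+\frac1{y_0}+\mathbb E(I+1-y_0)_+.$$

Take $y_0=\gamma+1+2\ln(\gamma+1)$. By $s_+\le2e^{s/2-1}$ and (7), the last term is at most $2/(e(\gamma+1))$. This proves (c). ∎

### A.4 Upper bounds in Theorem 3.2

The maximum in Algorithm 1 exists. The objective is upper semicontinuous on a compact set. It is finite at an average of positions, one with positive surplus in each retained scenario. Robustness follows from Lemma 2.2.

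Assume correct forecasts. If $C_{i-1}>0$, then $f_0+C_{i-1}\mathbf b\cdot\mathbf x$ is a positive element of $\mathcal R_i(C_{i-1})$. So no scenario is discarded, $C_i>0$ almost surely, and (4) gives (5).

*Positive slack.* Apply Lemma A.3 with $C_0=\varepsilon$, $W=S_n$, $\theta=1$ and $\gamma=\ln(1/\varepsilon)$. Part (b) gives $\rho\le\rho_n(\varepsilon)$. Part (c) gives $\mathrm{Reg}\le\Lambda(\ln(1/\varepsilon))$.

*Zero slack.* Define $Z_i$ as before when $C_i>0$, and put $Z_i=0$ otherwise. We show by induction that $C_i=0$ forces $S_i^B=D_i$, and that $\mathbb E[Z_i\mid\mathcal F_{i-1}]\le Z_{i-1}+1$.

If $C_{i-1}>0$, both claims follow from $C_i>0$ and Lemma 3.1. If $C_{i-1}=0$, the rival has the same wealth and the same feasible set as SKP. Both have zero surplus on the discarded scenarios. On the retained scenarios $C_i>0$, and (4) applied there gives $\mathbb E[Z_i\mid\mathcal F_{i-1}]\le1$.

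Since $Z_0=0$ and $C_n=S_n>0$, we get $\mathbb E[S_n^B/S_n]\le n=\rho_n(0)$.

In both cases, Jensen's inequality gives $\mathrm{Reg}\le\ln\rho_n(\varepsilon)$. ∎

### A.5 Markets with a hidden code

Fix integers $1\le k_1,\dots,k_N<m$, numbers $\delta_i\in(0,1)$ and $M>1$.

In *race $i$*, a winner $J_i$ is drawn uniformly from $\{1,\dots,k_i\}$, independently of the past. The winner returns $k_i-(k_i-1)\delta_i\ge k_i(1-\delta_i)$. The other assets among the first $k_i$ return $\delta_i$, and all remaining assets return 1. Every asset has expected return 1, and the uniform portfolio returns exactly 1.

Each *code* $(j_1,\dots,j_N)$ with $1\le j_i\le k_i$ defines a market. The races run in order until the first match $J_i=j_i$. The next period, if there is one, is a *payday*: asset $m$ returns $M$ and all others return 1. After the payday, or after $N$ races without a match, all returns are $\mathbf 1$. A fixed deterministic period may precede the races. The filtration is generated by the returns.

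Let $E_i$ be the event that the first match occurs in race $i$. Its probability is $\pi_i=k_i^{-1}\prod_{l<i}(1-1/k_l)$.

While the races run, the correct forecasts do not depend on the code. A policy's wealth after race $i$ is therefore a function $\hat S_i$ of $J_1,\dots,J_i$ alone. If the policy enters the races with wealth 1, then $\mathbb E\hat S_i=1$.

**Lemma A.5.** *Let $\alpha_i\ge0$. Let $Y_i>0$ be a function of $J_1,\dots,J_i$, not depending on the code, with $\mathbb EY_i\le\beta_i$. Suppose that for each code there is a rival with $S_n^B/S_n^A\ge k_i\alpha_i/Y_i$ on $E_i$ for every $i$.*

- *(a) If all $k_i=k$, then $\rho(A)\ge(1-1/k)^{N-1}\sum_i\alpha_i/\beta_i$.*
- *(b) If $k_i=N-i+1$, then $\mathrm{Reg}(A)\ge\ln N-1+\min_i\ln(\alpha_i/\beta_i)$.*

*Proof.* Draw the code uniformly, independently of the winners. Given all the winners, the matches are independent with probabilities $1/k_i$. Thus $E_i$ is independent of $(J_1,\dots,J_N)$.

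By Jensen's inequality, the ratio averaged over codes is at least $\sum_i\pi_ik_i\alpha_i/\beta_i$. This gives (a).

In case (b), $\pi_i=1/N$, so the events $E_i$ partition the space. The averaged regret is at least $\frac1N\sum_i\ln(k_i\alpha_i/\beta_i)$. Now use $\ln N!\ge N\ln N-N$. ∎

### A.6 Lower bounds in Theorem 3.2

Take $N=n$, $k=\max_ik_i$, $m=k+2$ and $\delta_i=\delta$. Let $\eta=\varepsilon$ if $\varepsilon>0$, and let $\eta\in(0,1)$ be arbitrary otherwise. Put $c_0=\varepsilon$, and for $1\le i\le n$ put

$$c_i=\eta^{(n-i)/(n-1)},\qquad d_i=c_i-c_{i-1}\ge0.$$

Let $X_i=\prod_{l\le i}x_{m-1}(l)$ be the price of asset $m-1$. Define the floor by $F_0=1-\varepsilon$ and

$$F_i=(1-c_i)X_i+d_iX_{i-1}\min_{j\le k}x_j(i).$$

To cover $F_i$, it suffices to invest $(1-c_i)X_{i-1}$ in asset $m-1$ and $d_iX_{i-1}$ in any one of the first $k$ assets. This costs $(1-c_{i-1})X_{i-1}\le F_{i-1}$. Hence $H=F$ and the slack is $\varepsilon$. In the coded markets, $X_i=1$ throughout.

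*The policy.* Consider the payday after race $i<n$. Test the constraint for $F_{i+1}$ at $\mathbf x=(1,\dots,1,t)$ and let $t\downarrow0$. This shows that at least $1-c_i$ must be invested outside asset $m$. So on $E_i$ we have $S_n^A\le MY_i$, where

$$Y_i=\hat S_i-(1-c_i)+\hat S_i/M,\qquad\mathbb EY_i=c_i+1/M=:\beta_i.$$

On $E_n$ there is no payday, and $S_n^A\le Y_n$ because $c_n=1$.

*The rival.* In race $i$ it holds $1-c_i$ in asset $m-1$ and stakes everything else on asset $j_i$. Its stake is $s_1=c_1$ in the first race and at least $s_i=d_i$ in race $i\ge2$. These positions are admissible.

On the payday it spends $1-c_i$ to cover the floor and puts the rest in asset $m$. In all remaining periods it takes any admissible position. With $\alpha_i=(1-\delta)s_i$, its final wealth is at least $Mk_i\alpha_i$ on $E_i$ for $i<n$, and at least $k_n\alpha_n$ on $E_n$.

Lemma A.5 now applies. We have $s_1/c_1=1$ and $s_i/c_i=1-\eta^{1/(n-1)}$ for $i\ge2$. The floor does not depend on $\delta$ or $M$, so we may let $\delta\to0$ and $M\to\infty$. The two choices of $(k_i)$ give, for every robust $A$,

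$$\rho(A)\ge(1-1/k)^{n-1}\rho_n(\eta),\qquad\mathrm{Reg}(A)\ge\ln\big(n(1-\eta^{1/(n-1)})\big)-1.$$

Let $k\to\infty$ in the first bound, and let $\eta\to0$ if $\varepsilon=0$. Finally, for $\varepsilon>0$ we have $n(1-\varepsilon^{1/(n-1)})\to\ln(1/\varepsilon)$ as $n\to\infty$. Together with A.4, this proves Theorem 3.2. ∎

### A.7 Proofs of Proposition 3.3 and Corollary 3.4

*Proposition 3.3.* We may assume that the divergences are finite. View the market as a finite tree whose nodes are the atoms of positive probability.

Modify the tree at each node of depth $i-1$ as follows. Multiply the transition probability to each child by $Q_i(\mathbf x)/P_i(\mathbf x)$, where $\mathbf x$ is that child's return. For each $\mathbf x$ with $Q_i(\mathbf x)>0=P_i(\mathbf x)$, add a child with return $\mathbf x$ and probability $Q_i(\mathbf x)$, followed by returns $\mathbf 1$. Extend the rival to the new nodes using Lemma 2.2.

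In the new market, the forecasts $Q_i$ are correct at all original nodes. Keeping only the original leaves gives, under the original probability,

$$\mathbb E\left[\frac{S_n^B}{S_n^A}\prod_{i=1}^n\frac{Q_i(\mathbf x(i))}{P_i(\mathbf x(i))}\right]\le\rho(A).$$

Jensen's inequality gives the claim. ∎

*Corollary 3.4.* From a budget $c>0$, the admissible actions form a compact convex set containing $a_0$. Let $h$ be the next budget under the chosen action. It is positive almost surely, since $a_0$ has a finite objective. Concavity and (4) give $\mathbb E[f/h]\le1$ for the next budget $f$ of any admissible action. Taking $a_0$ gives $q:=\mathbb E[c/h]\le1$.

Suppose a rival with budget $zc$ plays $a$ and obtains $f$. If $z\ge1$, the action $a/z+(1-1/z)a_0$ is admissible from $c$ and yields at least $f/z$. If $z<1$, the action $a$ is admissible from $c$ and yields $f+(1-z)c$. So (3) holds.

Now $1-q\le\ln(1/q)\le\mathbb E\ln(h/c)$. Summing over the periods gives $\mathbb E[C_n^B/C_n]\le1+\mathbb E\ln(C_n/C_0)$. Finally, $C_n\le C_0+n$. ∎

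### A.8 Proof of Lemma 4.1

For $a>1$, write $\underline a=a^{-1/(m-1)}$. Variances and covariances of vectors are taken with uniform weights on the coordinates. The vector $(a,\underline a,\dots,\underline a)$ has product 1, mean $L(a)$ and variance

$$s^2(a)=\frac{m-1}{m^2}(a-\underline a)^2.$$

**Step 1: a variance bound.** We show that for $\mathbf p\in\mathbb R^m_{>0}$,

$$\prod_jp_j\ge1,\ \ \langle\mathbf p\rangle=L(a)\quad\Longrightarrow\quad\max_jp_j\le a,\ \ \mathrm{Var}(\mathbf p)\le s^2(a).\tag{9}$$

This is a form of the sharp variance refinement of AM–GM [15]. We include a proof.

If $p_j>a$, then AM–GM on the other coordinates gives $\langle\mathbf p\rangle\ge L(p_j)>L(a)$, a contradiction. The equality case shows that $p_j=a$ forces all other coordinates to equal $\underline a$.

Let $\chi$ be the quadratic that agrees with $\ln$ at $a$ and is tangent to it at $\underline a$. Its leading coefficient $\chi_2$ is negative because $\ln$ is strictly concave. Since $\ln'''>0$, the Hermite remainder $\ln t-\chi(t)$ has the sign of $(t-\underline a)^2(t-a)$. So $\ln\le\chi$ on $(0,a]$, and

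$$0\le\langle\ln\mathbf p\rangle\le\chi(L(a))+\chi_2\mathrm{Var}(\mathbf p).$$

For the vector $(a,\underline a,\dots,\underline a)$, both inequalities are equalities. Subtracting proves (9).

**Step 2: the inverse of the lift.** Let $\psi=\varphi^{-1}$ on $[L(\theta),\infty)$, and put $\psi=1$ to the left of $L(\theta)$. Put $\lambda=1/\theta$ and $\nu=\theta^{1/(m-1)}$. For $y=L(a)$ with $a>\theta$,

$$\psi(y)=\frac{\lambda a+(m-1)\nu\underline a}{m},\qquad\frac{dy}{d\ln a}=\frac{a-\underline a}m.$$

Differentiating gives

$$\psi'(y)=\frac{\lambda a-\nu\underline a}{a-\underline a},\qquad\psi''(y)=\frac{m^2}{m-1}\,\frac{(\nu-\lambda)a\underline a}{(a-\underline a)^3}>0.$$

It follows that

$$\psi(y)-y\psi'(y)=\frac{(\nu-\lambda)a\underline a}{a-\underline a}=\psi''(y)\,s^2(a).\tag{10}$$

The derivative $\psi'$ tends to 0 as $a\downarrow\theta$. So $\psi$ is $C^1$ and convex, and $\varphi$ is concave. Continuity and strict monotonicity of $\varphi$ follow from those of $L$. The bound $\varphi(w)\le\theta w$ follows from $L(\theta a)\le\theta L(a)$.

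**Step 3: concavity.** For $\mathbf p$ with $\prod_jp_j\ge1$, define

$$\Psi_{\mathbf p}(\mathbf x)=g(\mathbf x)\,\psi\big(\langle\mathbf p\mathbf x\rangle/g(\mathbf x)\big).$$

This function is $C^1$ and homogeneous of degree one. We claim that it is concave on $\mathbb R^m_{>0}$.

Along a segment, the argument of $\psi$ is real analytic. If it is constant, then $\Psi_{\mathbf p}$ is a positive multiple of the concave function $g$ on that segment. Otherwise it equals $L(\theta)$ at only finitely many points. It therefore suffices to check the second derivative where the argument differs from $L(\theta)$.

We have $\Psi_{\mathbf p}(\mathbf x\mathbf x')=g(\mathbf x)\Psi_{\mathbf p\mathbf x/g(\mathbf x)}(\mathbf x')$, and $\mathbf p\mathbf x/g(\mathbf x)$ has the same product as $\mathbf p$. So it suffices to check at the point $\mathbf 1$.

Let $y=\langle\mathbf p\rangle$. Along $\mathbf 1+t\boldsymbol\xi$, the first two derivatives of $g$ at $t=0$ are $\langle\boldsymbol\xi\rangle$ and $-\mathrm{Var}(\boldsymbol\xi)$. Hence

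$$\frac{d^2}{dt^2}\Psi_{\mathbf p}(\mathbf 1+t\boldsymbol\xi)\Big|_{t=0}=\psi''(y)\,\mathrm{Cov}(\mathbf p,\boldsymbol\xi)^2-\big(\psi(y)-y\psi'(y)\big)\mathrm{Var}(\boldsymbol\xi).$$

For $y<L(\theta)$, this equals $-\mathrm{Var}(\boldsymbol\xi)\le0$. For $y=L(a)>L(\theta)$, Cauchy–Schwarz and (10) bound it by

$$\psi''(y)\big(\mathrm{Var}(\mathbf p)-s^2(a)\big)\mathrm{Var}(\boldsymbol\xi),$$

which is nonpositive by (9).

**Step 4: the hedge.** We hold the gradient of $\Psi_{\mathbf p}$, as in functionally generated portfolios [16]. With $y=\langle\mathbf p\rangle=\varphi(w)$, put

$$\mathbf p'=m\nabla\Psi_{\mathbf p}(\mathbf 1)=\psi'(y)\,\mathbf p+\big(\psi(y)-y\psi'(y)\big)\mathbf 1.$$

This vector is positive and has mean $\psi(y)=w$. Concavity and homogeneity give

$$\langle\mathbf p'\mathbf x\rangle\ge\Psi_{\mathbf p}(\mathbf x)\ge g(\mathbf x)\qquad\text{for all }\mathbf x.$$

Taking $x_j=1/p'_j$ shows that $\prod_jp'_j\ge1$. Finally, divide the first inequality by $g(\mathbf x)$ and apply $\varphi$. Since $\varphi(\psi(t))=\max\{t,L(\theta)\}\ge t$, the lemma follows. ∎

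### A.9 Proof of Theorem 4.2

Part 1 holds because the policy always chooses from $\mathcal B(\sigma_i)$. Part 3 holds because $\varphi$ is strictly increasing.

For parts 2 and 4, take $D_i=G_i$ for all $i\le n$ and define

$$C_i=G_i\big(\varphi(S_i/G_i)-1\big)>0.$$

Fix a history, and let $C_i(\mathbf b)$ be the value of $C_i$ if portfolio $\mathbf b$ is used. It is concave in $\mathbf b$ in every scenario. With correct forecasts, Algorithm 2 maximizes the conditional expectation of $\ln C_i(\mathbf b)$, since $G_i$ does not depend on $\mathbf b$.

Let $f\in\mathcal R_i(C_{i-1})$ come from a position $\mathbf v$. The normalized position $m\mathbf v/G_{i-1}$ has product at least 1 and mean $\varphi(S_{i-1}/G_{i-1})$. Lemma 4.1 therefore gives $\mathbf b\in\mathcal B(\sigma_i)$ with $C_i(\mathbf b)\ge f$ in every scenario. By concavity,

$$C_i\big((1-t)\mathbf b(i)+t\mathbf b\big)\ge(1-t)C_i+tf.$$

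Optimality of $\mathbf b(i)$ and (4) now give (5).

By Lemma 4.1, $W=G_n\varphi(S_n/G_n)\le\theta S_n$. The inequalities $e^{-t}\ge1-t$ and $e^t\ge1+t+t^2/2$ for $t\ge0$ give

$$C_0=L(\theta)-1\ge\frac{\theta-1-\ln\theta}m\ge\frac1{2m\ln^2m}.$$

So Lemma A.3 applies with $\varepsilon=0$ and $\gamma=\gamma_m$. Since $S_n^B/S_n\le\theta S_n^B/W$, parts (a) and (c) give

$$\rho\le\theta\gamma_m,\qquad\mathrm{Reg}\le\ln\theta+\Lambda(\gamma_m).$$

Substituting $\ln\theta=1/\ln m$ gives part 2. Part (d) and Jensen's inequality give part 4. ∎

### A.10 Proof of Theorem 4.3

Write $\ell=\ln m$ and put

$$N=\lfloor\ell(\ell-6\ln\ell-1)\rfloor,\qquad c_i=\frac{\ell^6}m\,e^{(i-1)/\ell}\quad(1\le i\le N+1).$$

Then $c_{N+1}\le1/e$. For large $m$, we also have $N+2\le\ell^2\le n$. We use the markets of A.5 with $M=m$, and with either $k_i=\lceil\ell^3\rceil$ or $k_i=N-i+1$.

*The floor.* The races are preceded by the deterministic return $(2-\delta_0,\delta_0,1,\dots,1)$, where $\delta_0\in(0,1)$ is chosen so that $G_1=1-c_1$. Every robust policy starts with the uniform portfolio, so it enters the races with wealth 1.

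If $k_i\ge2$, use the intermediate value theorem to choose $\delta_i\in(0,1)$ with

$$\big(k_i-(k_i-1)\delta_i\big)\delta_i^{k_i-1}=\left(\frac{1-c_{i+1}}{1-c_i}\right)^m.$$

Race $i$ then moves the floor from $1-c_i$ to $1-c_{i+1}$, whichever asset wins. The right side is at most $e^{-m(c_{i+1}-c_i)}\le e^{-\ell^5}$. The first factor on the left is at least 1, and $k_i-1\le\ell^3$. Hence $\delta_i\le e^{-\ell^2}$.

The case $k_i=1$ occurs only for $i=N$. That race has return $\mathbf 1$ and leaves the floor unchanged, and we set $\delta_N=e^{-\ell^2}$.

*The rival.* In each race it spreads the current value of the floor uniformly and stakes the rest on asset $j_i$. This is admissible, and the uniform part keeps its value through the race. So the stake is $c_1$ in race 1 and at least $c_i-c_{i-1}=(1-e^{-1/\ell})c_i$ in race $i\ge2$.

On the payday it again spreads the floor uniformly and puts the rest in asset $m$. On $E_i$ we therefore have $S_n^B\ge mk_i\alpha_i$, where

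$$\alpha_i=(1-e^{-\ell^2})(1-e^{-1/\ell})\,c_i.$$

*The policy.* Before the payday on $E_i$, let $S=\hat S_i$ be its wealth and let $G\ge1-c_{i+1}$ be the floor. Its normalized position $\mathbf p=m\mathbf v/G$ has $\sum_j\ln p_j\ge0$. Hence

$$m(S/G-1)=\sum_j(p_j-1)\ge\sum_j(p_j-1-\ln p_j)\ge p_m-1-\ln p_m.$$

Also $1+\ln p_m\le1+\ln(mS/G)\le\ell+S/G$. Since $G\le S$, these inequalities give

$$v_m\le S-G+(1+\ell)S/m.$$

Therefore $S_n^A\le mv_m+S\le mY_i$, where

$$Y_i=\hat S_i-(1-c_{i+1})+\frac{2+\ell}m\hat S_i,\qquad\mathbb EY_i=c_{i+1}+\frac{2+\ell}m=:\beta_i.$$

*Conclusion.* Since $c_i\ge\ell^6/m$, we have $\beta_i=(1+O(1/\ell))c_i$. So $\alpha_i/\beta_i\ge(1-O(1/\ell))/\ell$, uniformly in $i$.

With $k=\lceil\ell^3\rceil$, we have $(1-1/k)^{N-1}\ge1-1/\ell$. Lemma A.5(a) gives

$$\rho(A)\ge\frac N\ell\big(1-O(1/\ell)\big)=\ell-6\ln\ell-O(1).$$

With $k_i=N-i+1$, Lemma A.5(b) gives

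$$\mathrm{Reg}(A)\ge\ln\frac N\ell-1-O(1/\ell)=\ln\ell-1-O\Big(\frac{\ln\ell}\ell\Big).\qquad∎$$

### A.11 Proof of Proposition 5.1

*Part 1.* Let the returns be $(1,e^{\pm1})$ with independent fair signs. Asset 2 has the larger mean, so $\mathrm{MOP}_{\rm GM}$ holds as much of it as the floor allows.

If $S_i/G_i=\cosh t_i$ with $t_i\ge0$, its normalized position is $(e^{-t_i},e^{t_i})$. Hence $t_{i+1}=|t_i\pm\frac12|$ and $\mathbb Et_n^2=n/4$. It follows that $\mathbb E\ln(S_n/G_n)\le\mathbb Et_n\le\sqrt n/2$. The rival that always holds the uniform portfolio has $S_n^B/G_n=(\cosh\frac12)^n$.

*Part 2.* Fix $\beta\in(1/m,1/2)$. Choose $a>1$ with $a/(mL(a))=\beta$, so that $a\ge m\beta$.

The first return is $(a,\underline a,\dots,\underline a)$, which gives $S_1=L(a)$ and $G_1=1$. The second return is

$$\begin{cases}(1/a,\,1/\underline a,\dots,1/\underline a)&\text{with probability }1-2\beta\quad\text{(a loss)},\\ (1+1/\beta,\,1,\dots,1)&\text{with probability }2\beta\quad\text{(a win)}.\end{cases}$$

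The third return is $(M,1,\dots,1)$ after a loss and $\mathbf 1$ after a win. All later returns are $\mathbf 1$.

In period 2, Kelly's objective depends only on the weight $t$ of asset 1, and (9) gives $t\le\beta$. On $[0,\beta]$ its derivative is at least

$$-\frac{1-2\beta}{1-t}+\frac{2\beta}{\beta+t}>0.$$

So certified Kelly takes $t=\beta$, with normalized position $(a,\underline a,\dots,\underline a)$. After a win it has wealth $2L(a)$. After a loss it has $S_2=G_2=1$, must hold the uniform portfolio, and ends with $(M+m-1)/m$.

The rival holds the uniform portfolio in period 2, so its wealth is at least $L(a)$ in both outcomes. After a loss it can put $a/m$ in asset 1, and it ends with at least $Ma/m$. Letting $M\to\infty$ gives

$$\rho\ge(1-2\beta)m\beta,\qquad\mathrm{Reg}\ge(1-2\beta)\ln(m\beta)-2\beta\ln2.$$

Take $\beta=1/4$ for the ratio and $\beta=1/\ln m$ for the regret. ∎
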